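# ADAPTIVE MULTILEVEL CORRECTION FOR ELLIPTIC OPTIMAL CONTROL PROBLEMS: A SHARP COARSE MESH CONDITION AND A CUMULATIVE METHOD THAT NEEDS NONE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The adaptive multilevel correction method of Gong, Xie and Yan solves a linear-quadratic elliptic control problem by two boundary value problems and one small control problem per mesh. Its convergence is known for sufficiently fine coarse meshes, and its optimality under a further assumption on consecutive errors. We prove linear convergence for every marking parameter whenever $\gamma_0^2<\sqrt\alpha$, where $\gamma_0$ is the Aubin–Nitsche constant of the coarse space and $\alpha$ is the control cost. An example without control constraints shows that the constant in this condition cannot be improved. For small marking parameters the same condition gives optimal rates. If earlier corrections are kept in the small space, these results hold for every $\alpha>0$ and every coarse space, including the zero space. The contraction factor, the marking threshold and the asymptotic optimality constant are then independent of $\alpha$. With suitable parameters and a standard cost model, an inexact version has optimal total work, with a constant polynomial in $1/\alpha$.

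**Keywords:** Optimal control problems, control constraints, adaptive finite element method, multilevel correction method, coarse mesh condition, optimal complexity

**Subject Classification:** 49J20, 49M25, 65N12, 65N30, 65N55

## 1. Introduction

Adaptive finite element methods (AFEM) resolve the singularities of optimal control problems with few degrees of freedom, but in their standard form they solve a full optimization problem on every mesh. For boundary value problems, convergence and optimal rates go back to [2, 5, 8, 25]; see [4] for an axiomatic account. For control-constrained problems with the variational discretization of [18], Gong and Yan [17] proved contraction and optimality on sufficiently fine initial meshes. Plain convergence was proved in [20].

Two later developments are relevant here. First, the fineness of the initial mesh was removed for compactly perturbed problems in [1, 11], and general quasi-orthogonality results were obtained in [10, 12]. These works treat exact Galerkin solutions on nested spaces. Second, optimal rates with respect to total work were established in [3, 13], for algorithms that repeat a contractive solver on each mesh until a stopping criterion holds.

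Multilevel correction was introduced for eigenvalue problems in [23] and for optimal control in [15]. It solves only linear boundary value problems on the fine mesh. The control problem is posed on a coarse space $V_0$ enriched by their two solutions. Gong, Xie and Yan [16] made this method adaptive. They proved linear convergence if the coarse mesh size $h_0$ is sufficiently small [16, Theorem 4.3]. They also proved optimal rates [16, Theorem 4.4] under the additional hypothesis [16, (4.27)], which bounds each error from below by the preceding one. In [16, Remark 3.2] they suggest that $h_0$ must decrease with $\alpha$. The recent analysis of a related method for nonselfadjoint problems [22] also needs a fine coarse mesh.

In this paper we determine the coarse mesh condition and then remove it. Let $\gamma_0$ be the Aubin–Nitsche constant of $V_0$, called $\gamma(h_0)$ in [16].

1. The method of [16] converges linearly for every marking parameter $\theta\in(0,1]$ if $\gamma_0^2<\sqrt\alpha$ (Theorem 4.4). For sufficiently small $\theta$ it has optimal rates, without hypothesis (4.27) of [16] (Theorem 4.6).
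2. The condition is sharp. In an unconstrained example with $\theta=1$, the method fails to converge for all but countably many $\alpha$ with $\gamma_0^2>\sqrt\alpha$ (Theorem 5.2).
3. A *cumulative* version, which keeps the earlier corrections, converges linearly for every $\alpha>0$ and every $V_0$, still with one correction per mesh. It has optimal rates below the usual marking threshold for the state equation alone. Its contraction factor and asymptotic optimality constant do not depend on $\alpha$ or $V_0$ (Theorems 4.4 and 4.6).
4. An inexact cumulative version reaches a given tolerance with optimal total work, for suitable parameters and a contractive linear solver of linear cost. The constant is polynomial in $1/\alpha$ (Theorem 4.8).

The proofs rest on two observations. In suitably weighted $L^2$-norms, the coarse space passes a change of the right-hand sides on to the next step with a factor of at most $\gamma_0^2/\sqrt\alpha$. This term disappears when the small spaces are nested. Moreover, along any increasing sequence of spaces, the Aubin–Nitsche constants between consecutive spaces have summable fourth powers. This fact replaces the smallness of $h_0$, and it is a quantitative relative of the compactness arguments in [1, 11]. Keeping all corrections is an old idea in eigenvalue computations [7], and the interplay of coarse mesh size and regularization is familiar from two-grid preconditioning [9].

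Section 2 introduces the problem and the basic estimates. Section 3 states the algorithms and their a posteriori error bounds. Section 4 treats convergence and complexity, and Section 5 gives the example.

Throughout, $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded Lipschitz polygon or polyhedron, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Omega)$. Linear operators act on pairs componentwise, and pairs carry the Euclidean product norms. Generic constants $C$ may depend on $\Omega$, the coefficients, the initial mesh, the refinement rule, and the parameters $\theta,s,\tau,\delta$ introduced below. They never depend on $\alpha$, $V_0$, the target $y_d$, the control bounds or the iteration index. We put
$$\Lambda:=\max\{1,\alpha^{-1/2}\}$$
and write $K$ for generic quantities of the form $C\Lambda^C$.

## 2. Finite element method for the optimal control problem

Let $Ly=-\operatorname{div}(A\nabla y)+cy$, where $A\in W^{1,\infty}(\Omega)^{d\times d}$ is symmetric and uniformly positive definite and $0\le c\in L^\infty(\Omega)$. Let $a(\cdot,\cdot)$ be the associated inner product on $H_0^1(\Omega)$, with norm $\|\cdot\|_a$. Let $S=L^{-1}:L^2(\Omega)\to H_0^1(\Omega)$, and denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$. For $y_d\in L^2(\Omega)$ and $\alpha>0$ we consider
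$$\min_{u\in U_{ad}}\ \frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2\quad\text{subject to}\quad y=Su. \tag{2.1}$$
Here $U_{ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\}$ with constants $-\infty\le u_a<u_b\le\infty$. The $L^2$-projection onto $U_{ad}$ is denoted by $P$.

For a closed subspace $W\subset H_0^1(\Omega)$, let $\Pi_W$ be the $a$-orthogonal projection onto $W$. The Galerkin solution operator $S_W=\Pi_WS$ is selfadjoint on $L^2(\Omega)$. The *control problem on $W$* is (2.1) with $S$ replaced by $S_W$. It has a unique solution. Its state and adjoint state $z_W=(y_W,p_W)$ are characterized by the optimality system (see [18])
$$z_W=S_WF(z_W),\qquad F(y,p):=\big(P(-p/\alpha),\ y-y_d\big), \tag{2.2}$$
and its control is the first component of $F(z_W)$. For $W=H_0^1(\Omega)$ we write $z=(y,p)$ and $u$.

We use two weighted norms for pairs,
$$|f|_\alpha^2=\alpha\|f_1\|^2+\|f_2\|^2,\qquad |v|_*^2=\|v_1\|^2+\alpha^{-1}\|v_2\|^2 .$$
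The following bounds will be used without further comment:
$$\|f\|\le\Lambda|f|_\alpha,\quad |v|_*\le\Lambda\|v\|\le C\Lambda\|v\|_a,\quad |F(v)-F(w)|_\alpha\le|v-w|_*,\quad \|S_Wf\|_a\le C\|f\|.$$

The first lemma is the usual monotonicity argument for control problems (cf. [14, 17, 21]). In these norms its constant is one.

**Lemma 2.1.** *If $v,w,r\in H_0^1(\Omega)^2$ satisfy $v-w=S_W(F(v)-F(w))+r$, then*
$$|F(v)-F(w)|_\alpha\le|r|_*,\qquad \|F(v)-F(w)\|+\|v-w\|_a\le C\Lambda^2\|r\|_a .$$

*Proof.* Put $g=F(v)-F(w)$. Then $g_2=v_1-w_1=S_Wg_1+r_1$ and $v_2-w_2=S_Wg_2+r_2$. Since $P$ is firmly nonexpansive,
$$\alpha\|g_1\|^2\le-(v_2-w_2,g_1)=-(g_2,S_Wg_1)-(r_2,g_1)=-\|g_2\|^2+(g_2,r_1)-(r_2,g_1).$$
Hence $|g|_\alpha^2\le|g|_\alpha|r|_*$. The second estimate follows from the first. □

For closed subspaces $W\subset W'$ define
$$\varepsilon(W,W'):=\sup_{\|f\|=1}\|(S_{W'}-S_W)f\|_a .$$
The Aubin–Nitsche constant of a coarse space $V_0$ is $\gamma_0:=\varepsilon(V_0,H_0^1(\Omega))\le\mu_1^{1/2}$. If $V_0\subset W\subset W'$, then $\varepsilon(W,W')\le\gamma_0$.

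**Lemma 2.2.** *(i) Let $D=S_{W'}-S_W$ and $\varepsilon=\varepsilon(W,W')$. Then*
$$\|Df\|\le\varepsilon\|Df\|_a,\qquad |Df|_*\le\varepsilon^2\alpha^{-1/2}|f|_\alpha\qquad\forall f\in L^2(\Omega)^2.$$
*(ii) Every chain $W_1\subset W_2\subset\cdots$ of closed subspaces satisfies*
$$\sum_{k\ge1}\varepsilon(W_k,W_{k+1})^4\le\sum_{j\ge1}\mu_j^2\le C.$$

*Proof.* (i) Since $\Pi_{W'}-\Pi_W$ is an $a$-orthogonal projection, $(Df,g)=a(Df,Sg)=a(Df,Dg)$. Thus $D$ is selfadjoint and positive semidefinite on $L^2(\Omega)$, with norm $\varepsilon^2$. This gives the second inequality. The choice $g=Df$ gives the first.

(ii) The min-max principle gives $\mu_j\le Cj^{-2/d}$, so $\sum_j\mu_j^2<\infty$ for $d\le3$. The operators $D_k=S_{W_{k+1}}-S_{W_k}$ satisfy $D_k\ge0$ and $\sum_{k\le n}D_k\le S$. The trace of a product of two positive semidefinite Hilbert–Schmidt operators is nonnegative. Therefore
$$\sum_{k\le n}\varepsilon(W_k,W_{k+1})^4\le\sum_{k\le n}\operatorname{tr}D_k^2\le\operatorname{tr}\Big(\sum_{k\le n}D_k\Big)^2\le\operatorname{tr}S^2 .\qquad\square$$

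Let $\mathcal T_1$ be a conforming simplicial mesh of any size that satisfies the labelling condition of [26, Section 4]. Let $\mathbb T$ be the set of its conforming refinements by newest vertex bisection. The procedure REFINE bisects each marked element a fixed number of times and then restores conformity. For $\mathcal T\in\mathbb T$, let $V_{\mathcal T}\subset H_0^1(\Omega)$ be the continuous piecewise linear space, and put $S_{\mathcal T}=S_{V_{\mathcal T}}$.

For $f\in L^2(\Omega)^2$, $v\in V_{\mathcal T}^2$ and $\mathcal U\subset\mathcal T$, set
$$\eta_{\mathcal T}(f,v,\mathcal U)^2=\sum_{T\in\mathcal U}\Big(h_T^2\|f-Lv\|_{L^2(T)}^2+h_T\|[A\nabla v\cdot n]\|_{L^2(\partial T\cap\Omega)}^2\Big).$$
This is the estimator of [16], written with the equivalent weights $h_T=|T|^{1/d}$ of [5]. It is a seminorm in $(f,v)$. We omit $\mathcal U$ when $\mathcal U=\mathcal T$, and we put $\bar\eta_{\mathcal T}(f)=\eta_{\mathcal T}(f,S_{\mathcal T}f)$. The oscillation is $\operatorname{osc}(g,\mathcal T)^2=\sum_Th_T^2\|g-g_T\|^2_{L^2(T)}$, where $g_T$ is the mean of $g$ on $T$.

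We recall the standard results for boundary value problems; see [2, 4, 5, 26].

**Lemma 2.3.** *Let $\mathcal T'\in\mathbb T$ refine $\mathcal T\in\mathbb T$, and let $f\in L^2(\Omega)^2$ and $v\in V_{\mathcal T}^2$. The following hold with constants depending only on $\Omega$, the coefficients, $\mathcal T_1$ and the refinement rule.*

*(a) $\eta_{\mathcal T}(0,v)\le C_{\rm st}\|v\|_a$ and $\eta_{\mathcal T}(f,0)\le C\|f\|$.*

*(b) The indicators of $(f,v)$ on $\mathcal T\cap\mathcal T'$ are the same for both meshes, and*
$$\eta_{\mathcal T'}(f,v)^2\le\eta_{\mathcal T}(f,v)^2-(1-2^{-1/d})\,\eta_{\mathcal T}(f,v,\mathcal T\setminus\mathcal T')^2 .$$

*(c) $\|(S-S_{\mathcal T})f\|_a\le C_{\rm rel}\bar\eta_{\mathcal T}(f)$ and $\|(S_{\mathcal T'}-S_{\mathcal T})f\|_a\le C_{\rm rel}\eta_{\mathcal T}(f,S_{\mathcal T}f,\mathcal T\setminus\mathcal T')$.*

*(d) $\eta_{\mathcal T}(f,v)\le C\big(\|Sf-v\|_a+\operatorname{osc}(f-Lv,\mathcal T)\big)$.*

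*(e) Any $\mathcal T^a,\mathcal T^b\in\mathbb T$ have a common refinement with at most $\#\mathcal T^a+\#\mathcal T^b-\#\mathcal T_1$ elements. If $\mathcal T_{j+1}=\mathrm{REFINE}(\mathcal T_j,\mathcal M_j)$ for all $j$, then $\#\mathcal T_k\le\#\mathcal T_1+C_{\rm cl}\sum_{j<k}\#\mathcal M_j$.*

No face oscillation is needed in (d), because $[A\nabla v\cdot n]=(n\cdot An)[\partial_nv]$ and $[\partial_nv]$ is constant on each face.

We note two consequences. By (a)–(c),
$$\bar\eta_{\mathcal T'}(f)\le(1+C_{\rm st}C_{\rm rel})\,\bar\eta_{\mathcal T}(f). \tag{2.3}$$
Moreover, for each $\epsilon\in(0,1]$ there is $\mathcal T\in\mathbb T$ with
$$\#\mathcal T\le C\epsilon^{-C},\qquad \bar\eta_{\mathcal T}(f)\le\epsilon\|f\|\quad\forall f\in L^2(\Omega)^2. \tag{2.4}$$
To see this, apply REFINE $n$ times with all elements marked. By [5, Theorem 4.1], each step reduces a weighted sum of the squared energy error and the squared estimator by a fixed factor independent of $f$. So $\bar\eta_{\mathcal T}(f)\le C\varrho^n\|f\|$ with $\varrho<1$, while (e) gives $\#\mathcal T\le(1+C_{\rm cl})^n\#\mathcal T_1$.

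## 3. Adaptive multilevel correction methods for optimal control problems

We write $V_k=V_{\mathcal T_k}$ and $S_k=S_{\mathcal T_k}$ for $k\ge1$. The coarse space $V_0$ is any subspace of $V_1$. For an iterate $z_k=(y_k,p_k)$ we put
$$F_k=F(z_k)=(u_k,\,y_k-y_d),\qquad \eta_k(\mathcal U)=\eta_{\mathcal T_k}(F_k,z_k,\mathcal U),\qquad\eta_k=\eta_k(\mathcal T_k).$$
Given $\theta\in(0,1]$, Dörfler marking [8] selects a set $\mathcal M_k\subset\mathcal T_k$ of minimal cardinality with
$$\eta_k(\mathcal M_k)^2\ge\theta\eta_k^2. \tag{3.1}$$

**Algorithm 3.1** (one correction per mesh). *Set $W_1=V_1$ in the fixed version and $W_1=V_0$ in the cumulative version. Let $z_1$ solve the control problem on $W_1$. For $k=1,2,\dots$:*

1. *Choose $\mathcal M_k$ by (3.1) and set $\mathcal T_{k+1}=\mathrm{REFINE}(\mathcal T_k,\mathcal M_k)$.*
2. *Solve two boundary value problems: $z_{k+1}^*=(y_{k+1}^*,p_{k+1}^*)=S_{k+1}F_k$.*
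3. *Set*
$$W_{k+1}=\begin{cases}V_0+\operatorname{span}\{y_{k+1}^*,p_{k+1}^*\}&\text{(fixed version)},\\ W_k+\operatorname{span}\{y_{k+1}^*,p_{k+1}^*\}&\text{(cumulative version)}.\end{cases}$$
4. *Let $z_{k+1}$ solve the control problem on $W_{k+1}$.*

The fixed version is Algorithm 3.1 of [16]. In the cumulative version, $\dim W_k\le\dim V_0+2(k-1)$.

For the inexact method, let $\Psi_{\mathcal T}(f,v)\in V_{\mathcal T}^2$ be one step of a linear solver started from $v\in V_{\mathcal T}^2$. We assume that, for some $\tau\in[0,1)$,
$$\|\Psi_{\mathcal T}(f,v)-S_{\mathcal T}f\|_a\le\tau\|v-S_{\mathcal T}f\|_a . \tag{3.2}$$
A local multigrid V-cycle is the standard example [6].

**Algorithm 3.2** (inexact cumulative method). *Choose $\delta,\sigma>0$, and set $W_1=V_0$ and $z_1=0$. For $k=1,2,\dots$:*

1. *Compute $t_k=\|\Psi_{\mathcal T_k}(F_k,z_k)-z_k\|_a$. If $t_k\le\delta\eta_k$, choose $\mathcal M_k$ by (3.1) and refine. Otherwise set $\mathcal M_k=\emptyset$ and $\mathcal T_{k+1}=\mathcal T_k$.*
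2. *Set $z_{k+1}^*=\Psi_{\mathcal T_{k+1}}(F_k,z_k)$ and $W_{k+1}=W_k+\operatorname{span}\{y_{k+1}^*,p_{k+1}^*\}$.*
3. *Find $z_{k+1}\in W_{k+1}^2$ such that*
$$\|z_{k+1}-S_{W_{k+1}}F(z_{k+1})\|_a\le\sigma\|z_k-S_{W_{k+1}}F_k\|_a . \tag{3.3}$$

The test in step 1 is of the kind used in [13, 25]. Lemma 4.7 below realizes step 3.

For both algorithms we define
$$e_k=\|SF_k-z_k\|_a,\qquad\rho_k=\|S_kF_k-z_k\|_a,\qquad\xi_k=z_k-S_{W_k}F_k,\qquad\omega_k=|F_k-F_{k-1}|_\alpha,$$
with $\omega_1=0$. Since $z_k\in W_k^2\subset V_k^2$, we have $\|\xi_k\|_a\le\rho_k\le e_k$. In Algorithm 3.1, $\xi_k=0$ and we set $\tau=0$. In Algorithm 3.2, (3.2) gives
$$(1-\tau)\rho_k\le t_k\le2\rho_k. \tag{3.4}$$

With a weight $\kappa>0$ to be fixed in Lemma 4.1, the quasi-error is
$$\Delta_{\mathcal T}(f,v)^2=\|Sf-v\|_a^2+\kappa\,\eta_{\mathcal T}(f,v)^2,\qquad\Delta_k=\Delta_{\mathcal T_k}(F_k,z_k).$$
By Lemma 2.3(a),(b), $\Delta_{\mathcal T}$ is a seminorm in $(f,v)$ that does not increase under refinement, and
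$$\Delta_{\mathcal T}(f,v)\le C(\|f\|+\|v\|_a). \tag{3.5}$$

The following a posteriori bounds need no condition on the meshes.

**Theorem 3.3.** *Both algorithms satisfy*
$$C^{-1}\Delta_k\le\eta_k+\rho_k\le C\Delta_k, \tag{3.6}$$
$$\|F(z)-F_k\|+\|z-z_k\|_a\le C\Lambda^2\Delta_k, \tag{3.7}$$
$$\Delta_k\le C\Lambda^2\|z-z_k\|_a+C\operatorname{osc}(F_k-Lz_k,\mathcal T_k). \tag{3.8}$$

*Proof.* Lemma 2.3(a),(c) gives
$$\rho_k\le e_k\le\rho_k+C_{\rm rel}(\eta_k+C_{\rm st}\rho_k), \tag{3.9}$$
which proves (3.6). Next,
$$z-z_k=S(F(z)-F_k)+(SF_k-z_k). \tag{3.10}$$
Lemma 2.1 now yields (3.7). The same identity gives $e_k\le C\Lambda^2\|z-z_k\|_a$, and (3.8) follows from Lemma 2.3(d). □

## 4. Convergence and complexity of the adaptive multilevel correction methods

We first relate two consecutive levels. The next lemma applies the contraction argument of [5] with the right-hand side $F_k$ frozen.

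**Lemma 4.1.** *There are $\kappa>0$ and $\beta\in[\frac12,1)$, with the same dependencies as $C$, such that both algorithms satisfy*
$$\Delta_{k+1}\le\beta\Delta_k+C\big(\Lambda\omega_{k+1}+\|\xi_{k+1}\|_a\big). \tag{4.1}$$

*Proof.* Let $Z=V_{k+1}$ in the fixed version and $Z=W_{k+1}$ otherwise. In all cases $Z\subset V_{k+1}$, the pairs $z_k$ and $z_{k+1}^*$ belong to $Z^2$, and
$$\tilde z:=S_{W_{k+1}}F_k=S_ZF_k .$$
Put $w=\|\tilde z-z_k\|_a$ and $m=\|S_{k+1}F_k-z_k\|_a\ge\rho_k$. Galerkin orthogonality and (3.2) give
$$\|SF_k-\tilde z\|_a^2=e_k^2-w^2,\qquad m^2-w^2=\|S_{k+1}F_k-\tilde z\|_a^2\le\|S_{k+1}F_k-z_{k+1}^*\|_a^2\le\tau^2m^2 .$$
Hence $\rho_k\le Cw$, and $e_k\le C(\eta_k+w)$ by (3.9).

Let $\vartheta=\theta(1-2^{-1/d})$. If step $k$ marks by (3.1), then $\eta_{\mathcal T_{k+1}}(F_k,z_k)^2\le(1-\vartheta)\eta_k^2$. Otherwise (3.4) gives $\eta_{\mathcal T_{k+1}}(F_k,z_k)=\eta_k\le2\rho_k/\delta\le Cw$. In both cases, Lemma 2.3(a) and Young's inequality yield
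$$\eta_{\mathcal T_{k+1}}(F_k,\tilde z)^2\le(1-\vartheta/2)\eta_k^2+C_1w^2,$$
with $C_1$ independent of $\kappa$. Choose $\kappa=1/(2C_1)$. Since $\Delta_k^2\le C(\eta_k^2+w^2)$, there is $\beta\in[\frac12,1)$ with
$$\Delta_{\mathcal T_{k+1}}(F_k,\tilde z)^2\le\Delta_k^2-\tfrac12w^2-\tfrac12\kappa\vartheta\eta_k^2\le\beta^2\Delta_k^2 .$$
Finally, $z_{k+1}-\tilde z=S_{W_{k+1}}(F_{k+1}-F_k)+\xi_{k+1}$. The triangle inequality and (3.5) give (4.1). □

The coarse space enters the analysis only through the number
$$q:=\begin{cases}\gamma_0^2/\sqrt\alpha&\text{for the fixed version of Algorithm 3.1},\\0&\text{for its cumulative version and for Algorithm 3.2}.\end{cases} \tag{4.2}$$

**Lemma 4.2.** *There are numbers $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k^4\le C$ such that*
$$\omega_{k+1}\le q\omega_k+\Lambda\varepsilon_k\Delta_k+C\Lambda\big(\|\xi_k\|_a+\|\xi_{k+1}\|_a\big). \tag{4.3}$$
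*Algorithm 3.1 also satisfies $\rho_k\le C\Lambda\omega_k$ for $k\ge2$.*

*Proof.* In Algorithm 3.1, $S_kF_{k-1}\in W_k^2$ for $k\ge2$. Thus $(S_k-S_{W_k})F_{k-1}=0$, and
$$S_kF_k-z_k=(S_k-S_{W_k})(F_k-F_{k-1}). \tag{4.4}$$
This proves the bound on $\rho_k$.

Consider the fixed version and put $\varepsilon_k=\varepsilon(V_k,V_{k+1})$. Since $S_{W_{k+1}}F_k=S_{k+1}F_k$,
$$z_{k+1}-z_k=S_{W_{k+1}}(F_{k+1}-F_k)+(S_{k+1}-S_k)F_k+(S_kF_k-z_k).$$
The second term on the right equals $(\Pi_{V_{k+1}}-\Pi_{V_k})(SF_k-z_k)$, so its energy norm is at most $e_k$. By Lemma 2.2(i), its $|\cdot|_*$-norm is at most $\Lambda\varepsilon_ke_k$. The third term vanishes for $k=1$. For $k\ge2$, its $|\cdot|_*$-norm is at most $q\omega_k$, by (4.4), Lemma 2.2(i) and $V_0\subset W_k$. Lemma 2.1 gives (4.3).

In the other cases $W_k\subset W_{k+1}$, and we put $\varepsilon_k=\varepsilon(W_k,W_{k+1})$. Now
$$z_{k+1}-z_k=S_{W_{k+1}}(F_{k+1}-F_k)+(S_{W_{k+1}}-S_{W_k})F_k+\xi_{k+1}-\xi_k .$$
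The second term equals $(\Pi_{W_{k+1}}-\Pi_{W_k})(SF_k-z_k)$ and is estimated as before. Lemma 2.1 gives (4.3) with $q=0$. In all cases, Lemma 2.2(ii) bounds $\sum_k\varepsilon_k^4$. □

The following elementary lemma will give both linear convergence and optimality.

**Lemma 4.3.** *Let $\beta_0,q_0\in[0,1)$, $M_0>0$ and $\sum_k\varepsilon_k^4\le C$. Suppose that nonnegative sequences satisfy*
$$X_{k+1}\le\beta_0X_k+M_0(Y_k+Y_{k+1})+r_k,\qquad Y_{k+1}\le q_0Y_k+M_0\varepsilon_kX_k .$$
*For each $\bar\beta\in(\max\{\beta_0,q_0\},1)$ there is $C_*=C_*(\beta_0,q_0,\bar\beta,M_0,C)$ such that*
$$X_k+Y_k\le C_*\Big(\bar\beta^{k-j}(X_j+Y_j)+\sum_{i=j}^{k-1}\bar\beta^{k-1-i}r_i\Big)\qquad(k\ge j).$$
*If $(r_k)$ is bounded, then $Y_k\to0$ and $\limsup X_k\le(1-\beta_0)^{-1}\limsup r_k$.*

*Proof.* Fix $\beta_1\in(\max\{\beta_0,q_0\},\bar\beta)$ and $M\ge1$ with $M_0+(M_0+M)q_0\le\beta_1M$. Then $H_k=X_k+MY_k$ satisfies
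$$H_{k+1}\le(\beta_1+M_1\varepsilon_k)H_k+r_k,\qquad M_1=(M_0+M)M_0 .$$
For $t\ge0$ we have $\beta_1+t\le\bar\beta\exp(c_1t^4)$ with $c_1=\bar\beta^{-1}(\bar\beta-\beta_1)^{-3}$. This is trivial for $t\le\bar\beta-\beta_1$, and otherwise it follows from $1+x\le e^x$. Consequently,
$$\prod_{i=j}^{k-1}(\beta_1+M_1\varepsilon_i)\le\bar\beta^{k-j}\exp\Big(c_1M_1^4\sum_i\varepsilon_i^4\Big). \tag{4.5}$$
This proves the first assertion. If $(r_k)$ is bounded, then so are $(X_k)$ and $(Y_k)$. Since $\varepsilon_k\to0$, taking upper limits in the two recursions proves the rest. □

**Theorem 4.4.** *Let $\theta\in(0,1]$ and $\alpha>0$. Consider Algorithm 3.1, either in the fixed version with $\gamma_0^2<\sqrt\alpha$ or in the cumulative version with arbitrary $V_0$. For every $\bar\beta\in(\max\{\beta,q\},1)$,*
$$\Delta_k+\omega_k\le C_*\bar\beta^{k-j}(\Delta_j+\omega_j)\qquad(k\ge j\ge1), \tag{4.6}$$
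*and in particular*
$$\|u-u_k\|+\|z-z_k\|_a+\eta_k\le C_*\bar\beta^{k-1}\Delta_1 . \tag{4.7}$$
*Besides the dependencies of $C$, the constant $C_*$ depends only on $\alpha$, $q$ and $\bar\beta$.*

*Proof.* We have $q<1$ and $\xi_k=0$. By (4.1) and (4.3), Lemma 4.3 applies with $X_k=\Delta_k$, $Y_k=\omega_k$ and $r_k=0$. This gives (4.6). Then (4.7) follows from (3.7) and $\omega_1=0$. □

If $\Omega$ is convex and $V_0$ is the finite element space of a shape regular mesh of size $h_0$, then $\gamma_0=O(h_0)$. The fixed version therefore converges once $h_0$ is below a fixed multiple of $\alpha^{1/4}$.

We turn to complexity. For $n\in\mathbb N_0$ and $s>0$ define
$$E_n=\min_{\substack{\mathcal T\in\mathbb T\\ \#\mathcal T-\#\mathcal T_1\le n}}\ \inf_{v\in V_{\mathcal T}^2}\Big(\|z-v\|_a+\operatorname{osc}(F(z)-Lv,\mathcal T)\Big),$$
$$|z|_s=\sup_n\,(n+1)^sE_n,\qquad |z|_{s,\infty}=\limsup_{n\to\infty}\,(n+1)^sE_n .$$
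Replacing $F(z)$ by $F(v)$ changes the oscillation by at most $C\Lambda^2\|z-v\|_a$. Hence $|z|_s<\infty$ describes the approximation class $\mathcal A^s$ of [16, 17]. Let
$$\theta_*:=(1+C_{\rm st}^2C_{\rm rel}^2)^{-1},$$
which is the marking threshold of [4] for the state equation alone.

The next proof follows the comparison argument of [4, 5, 25], applied with the right-hand side $F_k$. The difference $F_k-F(z)$ is resolved by a mesh that does not depend on $k$. As a result, $\alpha$ appears only in an additive term.

**Lemma 4.5.** *Let $\theta<\theta_*$, and put*
$$\nu=\tfrac12\big(\sqrt{1-\theta}-C_{\rm st}C_{\rm rel}\sqrt\theta\big)>0,\qquad\delta_0=\frac{\nu}{C_{\rm st}(1+C_{\rm st}C_{\rm rel})}.$$
*Assume that $E_n\le B(n+1)^{-s}$ for all $n\ge n_0$. If $\Delta_k>0$ and $\rho_k\le\delta_0\eta_k$, then*
$$\#\mathcal M_k\le C(B/\Delta_k)^{1/s}+n_0+K .$$

*Proof.* By (3.6), $\Delta_k\le C\eta_k$. Put $\epsilon=\nu\eta_k/(2+2C_{\rm st}C_{\rm rel})>0$. For every $\mathcal T\in\mathbb T$ and $v\in V_{\mathcal T}^2$, Lemma 2.3(a),(d) gives
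$$\bar\eta_{\mathcal T}(F(z))\le C\big(\|z-v\|_a+\operatorname{osc}(F(z)-Lv,\mathcal T)\big).$$
Hence there is a mesh $\mathcal T^a$ with
$$\bar\eta_{\mathcal T^a}(F(z))\le\epsilon,\qquad\#\mathcal T^a-\#\mathcal T_1\le C(B/\Delta_k)^{1/s}+n_0 .$$
By (3.7), $\|F_k-F(z)\|\le C\Lambda^2\eta_k$. Thus (2.4) provides a mesh $\mathcal T^b$ with $\bar\eta_{\mathcal T^b}(F_k-F(z))\le\epsilon$ and $\#\mathcal T^b\le K$.

Let $\mathcal T'$ be the common refinement of $\mathcal T_k$, $\mathcal T^a$ and $\mathcal T^b$ from Lemma 2.3(e), and let $\mathcal R=\mathcal T_k\setminus\mathcal T'$. Then (2.3) gives $\bar\eta_{\mathcal T'}(F_k)\le\nu\eta_k$, and
$$\#\mathcal R\le\#\mathcal T'-\#\mathcal T_k\le C(B/\Delta_k)^{1/s}+n_0+K .$$
By Lemma 2.3(a)–(c),
$$\begin{aligned}\eta_k(\mathcal T_k\cap\mathcal T')&\le\bar\eta_{\mathcal T'}(F_k)+C_{\rm st}\|S_{\mathcal T'}F_k-z_k\|_a\\&\le\nu\eta_k+C_{\rm st}\rho_k+C_{\rm st}C_{\rm rel}\big(\eta_k(\mathcal R)+C_{\rm st}\rho_k\big)\\&\le2\nu\eta_k+C_{\rm st}C_{\rm rel}\,\eta_k(\mathcal R).\end{aligned}$$
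If $\eta_k(\mathcal R)<\sqrt\theta\,\eta_k$, the left side would be larger than $\sqrt{1-\theta}\,\eta_k$ and the right side smaller. So $\mathcal R$ satisfies (3.1), and $\#\mathcal M_k\le\#\mathcal R$. □

**Theorem 4.6.** *Let $\alpha>0$, $\theta<\theta_*$ and $|z|_s<\infty$. Consider Algorithm 3.1, either in the cumulative version with arbitrary $V_0$ or in the fixed version with*
$$(1+C_{\rm cl}\theta)^s\,\gamma_0^2<\sqrt\alpha . \tag{4.8}$$
*Then, with $C$ independent of $\alpha$ and $V_0$,*
$$\limsup_{k\to\infty}\,(\#\mathcal T_k)^s\big(\|z-z_k\|_a+\eta_k\big)\le C|z|_{s,\infty}, \tag{4.9}$$
$$\lim_{k\to\infty}\,(\#\mathcal T_k)^s\,\|u-u_k\|=0 . \tag{4.10}$$

*Proof.* Let $G=1+C_{\rm cl}\theta$, so that $qG^s<1$ in both versions. Put
$$N_k=\theta^{-1}+\#\mathcal T_1+C_{\rm cl}\sum_{j<k}\#\mathcal M_j\ \ge\ \theta^{-1}+\#\mathcal T_k .$$
The $\lceil\theta\#\mathcal T_k\rceil$ elements with the largest indicators satisfy (3.1). Hence $\#\mathcal M_k\le\theta N_k$ and $N_{k+1}\le GN_k$. Set $X_k=N_k^s\Delta_k$ and $Y_k=N_k^s\omega_k$. By (4.3) and (4.1),
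$$Y_{k+1}\le qG^sY_k+G^s\Lambda\varepsilon_kX_k,\qquad X_{k+1}\le\beta N_{k+1}^s\Delta_k+C\Lambda Y_{k+1}. \tag{4.11}$$

Fix $B>|z|_{s,\infty}$, choose $n_0$ as in Lemma 4.5, and let $k\ge2$. We estimate $\beta N_{k+1}^s\Delta_k$, and may assume $\Delta_k>0$.

If $\rho_k>\delta_0\eta_k$, then $\Delta_k\le C\rho_k\le C\Lambda\omega_k$ by (3.6) and Lemma 4.2. Therefore $\beta N_{k+1}^s\Delta_k\le C\Lambda Y_k$.

If $\rho_k\le\delta_0\eta_k$, Lemma 4.5 gives $N_{k+1}\le N_k+C(B/\Delta_k)^{1/s}+C(n_0+K)$. For $x,x'\ge0$ we have $\beta(x+x')^s\le\frac{1+\beta}2x^s+C(x')^s$. Thus
$$\beta N_{k+1}^s\Delta_k\le\tfrac{1+\beta}2X_k+CB+C(n_0+K)^s\Delta_k .$$

In both cases,
$$X_{k+1}\le\tfrac{1+\beta}2X_k+C\Lambda(Y_k+Y_{k+1})+r_k,\qquad r_k=CB+C(n_0+K)^s\Delta_k .$$
By Theorem 4.4, $r_k\to CB$. Together with the first inequality in (4.11), Lemma 4.3 gives $Y_k\to0$ and $\limsup X_k\le CB$. Letting $B\downarrow|z|_{s,\infty}$, we obtain
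$$\limsup_{k\to\infty}N_k^s\Delta_k\le C|z|_{s,\infty}. \tag{4.12}$$

It remains to pass to the true error without the factor $\Lambda^2$ in (3.7). We have $F_j\to F(z)$. Summing (4.3) over $j\ge k$ and using (4.6), we get
$$|F(z)-F_k|_\alpha\le\sum_{j>k}\omega_j\le\frac1{1-q}\Big(q\omega_k+\frac{\Lambda C_*}{1-\bar\beta}\,(\Delta_k+\omega_k)\sup_{j\ge k}\varepsilon_j\Big).$$
Since $X_k$ is bounded, $Y_k\to0$ and $\varepsilon_j\to0$, it follows that $N_k^s|F(z)-F_k|_\alpha\to0$. This proves (4.10). By (3.10), $\|z-z_k\|_a\le\Delta_k+C\Lambda|F(z)-F_k|_\alpha$, so (4.12) gives (4.9). □

If $\gamma_0^2<\sqrt\alpha$, then (4.8) holds for all sufficiently small $\theta$. The estimator dominates the oscillation, so (4.9) implies the optimal bound of [16, Theorem 4.4]. The limit (4.10) improves the control estimate [16, (4.30)] from $O$ to $o$.

The bound (4.9) is asymptotic and counts only elements. For Algorithm 3.2 we now bound the total work at every tolerance. Step 3 is realized by gradient descent on a dual functional; dual formulations are also used in [19].

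**Lemma 4.7.** *For $\sigma\in(0,1)$, a pair satisfying (3.3) can be computed with at most $C\Lambda^2\log(2\Lambda/\sigma)$ applications of $S_{W_{k+1}}$ and $P$.*

*Proof.* Let $W=W_{k+1}$ and $w=\|z_k-S_WF_k\|_a$. For $v\in W$ put
$$\Phi(v)=v-S_WP\big(-\alpha^{-1}S_W(v-y_d)\big).$$
This is the $L^2$-gradient of the $1$-strongly convex functional
$$v\mapsto\tfrac12\|v\|^2+\max_{g\in U_{ad}}\Big\{-\big(g,S_W(v-y_d)\big)-\tfrac\alpha2\|g\|^2\Big\}.$$
The map $\Phi$ is Lipschitz with constant $\ell=1+\mu_1^2/\alpha$, and $\Phi(y_W)=0$ by (2.2). The iteration $v^{n+1}=v^n-\ell^{-1}\Phi(v^n)$ with $v^0=y_k$ therefore satisfies
$$\|v^n-y_W\|\le(1-\ell^{-1})^n\|y_k-y_W\|\le C\Lambda(1-\ell^{-1})^nw,$$
where the last step uses Lemma 2.1. Take $z_{k+1}=\big(v^n-\Phi(v^n),\,S_W(v^n-y_d)\big)$. Then
$$z_{k+1}-S_WF(z_{k+1})=\big(0,\,S_W\Phi(v^n)\big).$$
The energy norm of this pair is at most $C\ell\Lambda(1-\ell^{-1})^nw$. Since $\ell\le C\Lambda^2$, the claim follows. □

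We count operations in exact arithmetic, with the usual conventions (cf. [3, 13]). Each element integral costs $O(1)$. One application of $\Psi_{\mathcal T}$, marking on $\mathcal T$ (see [24]), and generating $\mathcal T$ by REFINE each cost $O(\#\mathcal T)$.

**Theorem 4.8.** *Let $\theta\in(0,1]$, $\tau\in[0,1)$ and $\delta>0$. There is $c_0\in(0,1)$, with the same dependencies as $C$, such that Algorithm 3.2 with $\sigma=c_0\Lambda^{-2}$ has the following properties for every $\alpha>0$ and every $V_0$.*

*(i) With $\bar\beta=(3+\beta)/4$,*
$$\Delta_k\le\min\big\{C\Lambda^2,\ e^{C\Lambda^8}\bar\beta^{k-j}\big\}\,\Delta_j\qquad(k\ge j\ge1). \tag{4.13}$$

*(ii) Suppose in addition that $\theta<\theta_*$, $\delta\le(1-\tau)\delta_0$ and $|z|_s<\infty$. Let $0<\mathrm{tol}<\Delta_1$. With step 3 realized as in Lemma 4.7, the total work needed to reach the first iterate with $\Delta_k\le\mathrm{tol}$ is at most*
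$$C\Lambda^C\big(|z|_s+\Delta_1\big)^{1/s}\,\mathrm{tol}^{-1/s}. \tag{4.14}$$

*Proof.* (i) Since $z_k\in W_{k+1}^2$, condition (3.3) gives $\|\xi_{k+1}\|_a\le\sigma e_k\le\sigma\Delta_k$. By (4.1) and (4.3),
$$\Delta_{k+1}\le\big(\beta+C_2\Lambda^2(\varepsilon_k+\sigma)\big)\Delta_k+C_2\Lambda^2\|\xi_k\|_a .$$
Put $H_k=\Delta_k+2C_2\Lambda^2\|\xi_k\|_a$, so that $\Delta_k\le H_k\le C\Lambda^2\Delta_k$. Since $\beta\ge\frac12$,
$$H_{k+1}\le\big(\beta+3C_2c_0+C_2\Lambda^2\varepsilon_k\big)H_k .$$
We require $3C_2c_0\le(1-\beta)/2$. Then (4.5), with $\beta_1=(1+\beta)/2$, gives the second bound in (4.13).

For the first bound let $k>j$. Since $z_j\in W_k^2$,
$$z_k-z_j=S_{W_k}(F_k-F_j)+r,\qquad r=\Pi_{W_k}(SF_j-z_j)+\xi_k ,$$
and $\|r\|_a\le\Delta_j+\sigma\Delta_{k-1}$. Lemma 2.1, (3.5) and $\Delta_{\mathcal T_k}(F_j,z_j)\le\Delta_j$ yield
$$\Delta_k\le C_3\Lambda^2(\Delta_j+\sigma\Delta_{k-1})$$
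with $C_3\ge1$. We also require $C_3c_0\le\frac12$. Induction on $k$ then gives $\Delta_k\le2C_3\Lambda^2\Delta_j$.

(ii) Let $m$ be the first index with $\Delta_m\le\mathrm{tol}$. Put $B=|z|_s+\Delta_1$ and $b_k=(B/\Delta_k)^{1/s}$ for $k<m$. Then
$$1\le Kb_k,\qquad\sum_{j\le k}b_j\le Kb_k . \tag{4.15}$$
The first inequality follows from $\Delta_k\le C\Lambda^2\Delta_1$. For the second, write $b_j=b_k(\Delta_k/\Delta_j)^{1/s}$. Use the first bound of (4.13) for the $O(\Lambda^8)$ indices with $e^{C\Lambda^8}\bar\beta^{k-j}>1$. The remaining indices contribute a geometric series.

If step $k$ marks, then $\rho_k\le\delta_0\eta_k$ by (3.4). Lemma 4.5 with $n_0=0$ thus gives $\#\mathcal M_k\le Kb_k$ for all $k<m$. Lemma 2.3(e) and repeated use of (4.15) yield
$$\sum_{i\le k+1}\#\mathcal T_i\le Kb_k,\qquad k^2\le2\sum_{j\le k}\sum_{i\le j}1\le Kb_k . \tag{4.16}$$

Store each basis function of $W_{k+1}$ on the mesh where it was created, and discard linearly dependent ones. To apply $S_{W_{k+1}}$, assemble the load on $\mathcal T_{k+1}$ and restrict it successively to the earlier meshes, testing with the basis functions stored there. Then solve with the Cholesky factor of the Gram matrix, and add up the result by successive prolongation. Since $\dim W_{k+1}\le C+2k$, this costs
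$$O\Big(\sum_{i\le k+1}\#\mathcal T_i+k^2\Big).$$
Extending the Gram matrix and its Cholesky factor by two rows costs the same. All other operations of step $k$ cost $O(\#\mathcal T_{k+1})$.

By Lemma 4.7 and (4.16), step $k$ costs at most $Kb_k$. By (4.15), the total is at most $Kb_{m-1}\le K(B/\mathrm{tol})^{1/s}$. □

**Remark 4.9.** By (3.7), a bound of the form (4.14) also holds for reaching $\|u-u_k\|+\|z-z_k\|_a\le\mathrm{tol}$. By (3.4) and (3.6), the computable quantity $\eta_k+t_k$ is equivalent to $\Delta_k$ and can be used to stop. We have not optimized the powers of $\Lambda$, and we do not claim that (4.8) is necessary for optimal rates.

## 5. An example of divergence

We show that the condition $\gamma_0^2<\sqrt\alpha$ in Theorem 4.4 cannot be replaced by $\gamma_0^2<M\sqrt\alpha$ for any $M>1$. The solution in the example is odd. An unsymmetric first mesh creates an even error, which the fixed version cannot remove.

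**Example 5.1.** Let $\Omega=(-1,1)^2$, $A=I$, $c=0$, $U_{ad}=L^2(\Omega)$ and $\theta=1$. The coarse mesh consists of the two triangles separated by the line $x_1=x_2$. Thus
$$V_0=\{0\},\qquad\gamma_0^2=\mu_1=2/\pi^2,\qquad\mu_2=4/(5\pi^2).$$
Let $\mathcal T_1$ be the regular refinement of this mesh into eight triangles, with the hypotenuses as refinement edges. REFINE bisects each marked element four times.

**Theorem 5.2.** *In Example 5.1 there is $y_d\in L^2(\Omega)$ with the following property. For all but countably many $\alpha$ with $\sqrt\alpha<\gamma_0^2$, the controls $u_k$ of the fixed version of Algorithm 3.1 do not converge to $u$ in $L^2(\Omega)$.*

*Proof.* Even and odd parts $v^e$ and $v^o$ refer to the reflection $x_1\mapsto-x_1$. Let $\mathcal T_k$ be the meshes obtained by marking all elements. The first sweep of bisections divides each of the four unit squares along both diagonals. Hence $\mathcal T_k$ is symmetric for $k\ge2$, and $S_k$ then commutes with the reflection.

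The space $V_1$ is spanned by the hat function $\psi$ at the origin, with $\|\psi\|_a^2=4$ and $\|\psi\|^2=\frac12$. On the triangle with vertices $(0,0)$, $(1,0)$, $(\frac12,\frac12)$ we have $\psi^o=x_2/2$. This triangle has a vertex of $\mathcal T_2$ in its interior. The hat function $v$ of that vertex satisfies $a(\psi^o,v)=0<(\psi^o,v)$. Therefore $\psi^o\in V_2$ is not an eigenfunction of any $S_k$ with $k\ge2$.

*Step 1: choice of $y_d$.* For odd $y_d$ and $k\ge1$ put
$$f_k=S_ky_d,\qquad g_k=\|f_{k+1}\|_a^2\,S_{k+1}f_{k+1}-\|f_{k+1}\|^2f_{k+1},\qquad Q_k(y_d)=(f_k,g_k).$$
Then $g_k\in V_{k+1}$ is odd and $a(g_k,f_{k+1})=0$.

Each $Q_k$ is a continuous polynomial on the Hilbert space of odd $L^2$-functions. To see that it does not vanish identically, choose an odd $y_d\in V_{k+1}$ with $f_{k+1}=\psi^o$. Then $g_k\ne0$. The function $f_k=\Pi_{V_k}\psi^o$ equals $\psi^o$ for $k\ge2$, and it is a positive multiple of $\psi$ for $k=1$. So $Q_k(y_d)$ is a positive multiple of
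$$(\psi^o,g_k)=a(S_{k+1}\psi^o,g_k)=\|g_k\|_a^2/\|\psi^o\|_a^2>0 .$$

By Baire's theorem we can fix an odd $y_d$ such that $Q_k(y_d)\ne0$ for all $k$, $y_d$ lies in no eigenspace of $S$, and $y_d$ is not affine on any element of any $\mathcal T_k$. The last property makes all indicators positive. Since $\theta=1$, the algorithm does produce the meshes $\mathcal T_k$.

The exact $y$ and $p$ are odd, and they satisfy $y=-\alpha^{-1}Sp$ and $(I+\alpha^{-1}S^2)p=-Sy_d$. They are linearly independent, since otherwise $p$, and hence $y_d$, would lie in an eigenspace of $S$.

*Step 2: the iterates do not degenerate.* With $t=1/\alpha$ and $y_k=t\hat y_k$, the algorithm reads
$$p_k=-(I+tS_{W_k}^2)^{-1}S_{W_k}y_d,\qquad\hat y_k=-S_{W_k}p_k,\qquad W_{k+1}=\operatorname{span}\{S_{k+1}p_k,\ S_{k+1}(t\hat y_k-y_d)\}.$$
This recursion also makes sense at $t=0$. There $p_k=-f_k$ and $W:=W_{k+1}=\operatorname{span}\{S_{k+1}f_k,f_{k+1}\}$. Since $a(S_{k+1}f_k,g_k)=Q_k(y_d)\ne0$, the function
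$$\Pi_Wg_k=\|f_{k+1}\|_a^2\,\hat y_{k+1}-\|f_{k+1}\|^2f_{k+1}$$
is nonzero. It is $a$-orthogonal to $f_{k+1}\neq 0$. Hence, at $t=0$, $\hat y_{k+1}$ and $p_{k+1}$ are linearly independent and $\dim W_{k+1}=2$.

We now argue by induction on $k$. Suppose that, apart from finitely many $t>0$, the pair $(\hat y_k,p_k)$ is a rational function of $t\ge0$ that is regular at $0$. This is true for $k=1$. The Gram determinant of the two generators of $W_{k+1}$ is then rational and nonzero at $0$. Away from its finitely many zeros, Cramer's rule shows that $(\hat y_{k+1},p_{k+1})$ has the same property. The Gram determinant of this pair is also nonzero at $0$, so it too has only finitely many zeros.

Thus, for $\alpha$ outside a countable set, $y_k$ and $p_k$ are linearly independent for all $k\ge2$. Fix such an $\alpha$ with $\sqrt\alpha<\mu_1$. Then $z_{k+1}=B_kz_{k+1}^*$ with invertible matrices $B_k\in\mathbb R^{2\times2}$. Also $z_1\ne0$, because $Q_1(y_d)\ne0$ implies $f_1\ne0$.

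*Step 3: the even parts.* Put $w_1=\psi^e$, $w_{k+1}=S_{k+1}w_k$ and $J(\zeta^1,\zeta^2)=(-\zeta^2/\alpha,\zeta^1)$. Since $y_d$ is odd, induction gives
$$z_k^e=\zeta_kw_k,\qquad\zeta_{k+1}=B_kJ\zeta_k,\qquad\zeta_k\in\mathbb R^2\setminus\{0\}. \tag{5.1}$$

Let $\phi$ be the $L^2$-normalized first eigenfunction of $S$, which is even, and let $R(v)=\|v\|^2/\|v\|_a^2$. We have $R(\psi^o)\le\mu_2<\frac18=R(\psi)$, and $R(\psi)$ is a convex combination of $R(\psi^e)$ and $R(\psi^o)$. Hence $R(w_1)\ge\frac18$.

On $V_{k+1}$, $R$ is the Rayleigh quotient of the positive definite operator $S_{k+1}$ with respect to $a(\cdot,\cdot)$. A step of the power method does not decrease this quotient, so $R(w_k)\ge\frac18$ for all $k$. It follows that
$$\|w_k\|^2\le(w_k,\phi)^2+\mu_2\|w_k\|_a^2\le(w_k,\phi)^2+8\mu_2\|w_k\|^2 .$$
Since $8\mu_2<1$, we get $0<\|w_k\|\le C|(w_k,\phi)|$. Moreover $S_k\phi\to\mu_1\phi$, and therefore
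$$(w_{k+1},\phi)=(w_k,S_{k+1}\phi)=(\mu_1+o(1))\,(w_k,\phi). \tag{5.2}$$

*Step 4: contradiction.* Suppose that $u_k\to u$ in $L^2(\Omega)$. Then, in $L^2(\Omega)$,
$$p_k=-\alpha u_k\to p,\qquad y_k=S_ku_{k-1}+S_{W_k}(u_k-u_{k-1})\to y .$$
So $z_k\to z$ and $z_{k+1}^*=S_{k+1}F_k\to z$. Since $y$ and $p$ are linearly independent, $B_k\to I$.

The vectors
$$m_k=\big((y_k,\phi),(p_k,\phi)\big)=(w_k,\phi)\,\zeta_k$$
are nonzero, and they tend to $0$ because $z$ is odd. Equip $\mathbb R^2$ with the norm given by $|\zeta|^2=(\zeta^1)^2+\alpha^{-1}(\zeta^2)^2$. Then $|J\zeta|=\alpha^{-1/2}|\zeta|$. By (5.1) and (5.2),
$$\frac{|m_{k+1}|}{|m_k|}\longrightarrow\frac{\mu_1}{\sqrt\alpha}=\frac{\gamma_0^2}{\sqrt\alpha}>1 .$$
This contradicts $m_k\to0$. □

**Remark 5.3.** The example has no control constraints. However, sufficiently large finite bounds leave any given finite number of its iterates unchanged. Hence (4.6), whose constants do not depend on the bounds, also fails beyond the threshold in the class of problems with finite bounds. For the same data and the same coarse space, the cumulative version converges linearly for every $\alpha>0$ by Theorem 4.4.
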